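\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{The Speed of the Cocktail Algorithm for Doubly Censored Data: A Sharp Exponent and an Improved EM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cocktail algorithm of Yu (2010) computes the nonparametric MLE (NPMLE) by alternating EM with mass exchanges between neighboring support points. On doubly censored samples it is far faster than either ingredient. We explain this by finding its speed as a function of the sample size $n$. Suppose the probability that a failure is observed exactly vanishes to order $a$ at the worse end of the inspection window. Then the number of iterations needed to halve the log-likelihood gap near the NPMLE is of exact order $n^{2a/(3a+2)}$ in probability, against $n^{a/(a+1)}$ for EM with known support and $n^2$ for the exchanges alone. For Yu's two simulation designs the exponent is $6/11$ and $18/29$; the reported iteration counts grow with exponents $0.51$ and $0.58$. The slowdown is caused by the outermost $n^{a/(3a+2)}$ support points, and we remove it by adding squeezed EM steps on dyadic blocks at the two ends. The new algorithm is monotone and globally convergent, costs $O(n)$ per iteration, and has a halving time that is bounded in probability.
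\end{abstract}

\noindent{\it Keywords:} cocktail algorithm; doubly censored data; EM; nearest neighbor exchange; NPMLE; rate of convergence; squeezing; subspace correction.

\section{Introduction}
The NPMLE of a distribution function from doubly censored data has to be computed iteratively. The classical method is the self-consistency, or EM, algorithm (Turnbull 1974, 1976; Dempster et al.\ 1977; Mykland and Ren 1996), which is simple but slow. Much better performance is obtained from hybrids. Wellner and Zhan (1997) alternate EM with the iterative convex minorant algorithm (ICM; Jongbloed 1998), and Zhang and Jamshidian (2004) compare several such combinations. The cocktail algorithm of Yu (2010) alternates EM with a vertex direction step and a sweep of ``squeezed'' EM exchanges between neighboring support points; see also Pilla and Lindsay (2001). Global convergence is known for the Wellner--Zhan hybrid and for the cocktail algorithm, but the evidence for their speed is empirical. Linear rates have been proved for other first-order methods on mixture likelihoods (Zhao 2023), with constants that depend on the geometry of the instance. We know of no result that gives the order in $n$ of the speed of a hybrid.

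Our starting point is a pattern in Tables~2 and 3 of Yu (2010). The iteration count of EM grows roughly like $n$, and that of the cocktail without its EM step grows faster still. The count for the full cocktail grows a little faster than $\sqrt n$. We ask what the true exponent is, and what determines it.

The answer depends on the ends of the inspection window. EM corrects an error at the $j$th support point at a rate equal to the local fraction of exactly observed failures. Near an end this fraction is of order $(j/n)^{a/(a+1)}$. The exchanges act by diffusion, and need $j^2$ sweeps to carry an error across $j$ points. An error near the end is therefore first carried inward by the exchanges and then removed by EM. The two time scales agree at $j=n^{a/(3a+2)}$, where both equal $n^{2a/(3a+2)}$. We prove that this is the exact order (Theorem~\ref{main}), and that additional squeezed EM steps, at a total cost of $O(n)$, reduce it to a constant (Theorem~\ref{tail}). The upper bounds use the method of subspace corrections from numerical analysis (Xu 1992; Xu and Zikatanov 2002). The main work is to find a suitable inequality for the observed information and to control the NPMLE out to its extreme support points.

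Section~2 describes the algorithms and their linearizations. Section~3 derives the exponent and compares it with Yu's simulations. Section~4 presents the improved algorithm, and Section~5 discusses limitations. The probabilistic estimates on the NPMLE are proved in the appendix.

\section{EM-Type Steps for Doubly Censored Data}
\subsection{The Model and the Algorithms}
Let $(T_i,L_i,U_i)$, $i=1,\ldots,n$, be i.i.d., with $L_i<U_i$ and with the failure time $T_i$ independent of $(L_i,U_i)$. We observe the set $I_i$, which is $(0,L_i]$ if $T_i\le L_i$, $\{T_i\}$ if $L_i<T_i\le U_i$, and $(U_i,\infty]$ if $T_i>U_i$. The law of $T$ is continuous. Since only the order of the times matters, we take it to be uniform on $(0,1)$. We assume that $L$ and $U$ have continuous distributions on an interval $[\alpha,\beta]\subset[0,1]$, and write $\theta(z)=P(L<z\le U)$ for the probability that a failure at $z$ is observed exactly. Our condition is that, for some $a_0,a_1>0$ and all $\alpha<z<\beta$,
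\begin{equation}\label{cond}
\begin{gathered}
\theta(z)\asymp (z-\alpha)^{a_0}(\beta-z)^{a_1},\\
P(U\le z)\lesssim (z-\alpha)^{a_0+2},\qquad P(L\ge z)\lesssim(\beta-z)^{a_1+2}.
\end{gathered}
\end{equation}
Here $\lesssim$ means inequality up to a constant factor, and $\asymp$ means both $\lesssim$ and $\gtrsim$. Set
$$a=\max\{a_0,a_1\},\qquad \gamma_0=\frac{a_0}{a_0+1},\qquad \gamma_1=\frac{a_1}{a_1+1},\qquad \gamma=\frac{a}{a+1}.$$

Let $z_1<\cdots<z_{m-1}$ be the recorded times and let $z_m=\infty$. For a probability vector $p$ on this grid, put
$$\eta_i=p(I_i),\qquad l(p)=\sum_{i=1}^n\log\eta_i,\qquad d(z)=\sum_{i:\,z\in I_i}1/\eta_i .$$
A vector $\hat p$ maximizes $l$ if and only if $d\le n$ at $\hat p$, with equality on the support of $\hat p$ (Lindsay 1983). We write $\Delta(p)=l(\hat p)-l(p)$.

An iteration of the cocktail algorithm has three steps, none of which decreases $l$.
\begin{description}
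\item[1 (VDM)] Move $p$ toward the point mass at a maximizer of $d$. The step length comes from the two-component squeezed EM of Yu (2010, Section~2.3). The case we need is written out in (\ref{vdm}).
\item[2 (NNE)] List the points that have positive mass. From left to right, perform the following exchange for each neighboring pair $z,z'$ in the list. Let $\psi$ and $A$ be the sum of $1/\eta_i$ and the minimum of $\eta_i$ over the observations that contain $z$ but not $z'$. Define $\psi'$ and $A'$ with $z,z'$ interchanged, so that $\psi-\psi'=d(z)-d(z')$. Transfer the mass
\begin{equation}\label{exch}
AA'(\psi-\psi')/(A\psi+A'\psi')
\end{equation}
from $z'$ to $z$, truncated so that both masses stay nonnegative. If just one of the two groups is empty, its point gives up all its mass. If both are empty, do nothing.
\item[3 (EM)] Replace $p(z)$ by $p(z)d(z)/n$.
\end{description}
Formula (\ref{exch}) is Yu's optimally squeezed update, specialized to censored data. Steps 1 and 2 together are called NNE+. We use the following result of Yu (2010, Theorem~1 and the end of Section~3.1): if each iteration consists of Step~1 followed by steps that do not decrease $l$, then from any start with $l>-\infty$, all limit points maximize $l$.

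\subsection{The Shape of the NPMLE}
Let $s_1<\cdots<s_k$ be the support of $\hat p$, with masses $\hat p_j$, and put $F_j=\hat p_1+\cdots+\hat p_j$ and $\bar F_j=1-F_j$. We identify $s_j$ with $j$. Restricted to the support, an observation is either the whole set or one of
\begin{itemize}
\item a singleton $\{j\}$, which occurs $e_j$ times;
\item a set $\{1,\ldots,j\}$ with $2\le j\le k-1$, which occurs $\lambda_j$ times;
\item a set $\{j+1,\ldots,k\}$ with $1\le j\le k-2$, which occurs $\rho_j$ times.
\end{itemize}
Set $\lambda_1=\rho_{k-1}=0$ and $\phi_j=e_j/\hat p_j\le n$. The equations $d(s_j)=d(s_{j+1})$ read
\begin{equation}\label{balance}
\phi_j+\lambda_j/F_j=\phi_{j+1}+\rho_j/\bar F_j=:\psi_j,\qquad 1\le j<k.
\end{equation}

\begin{proposition}\label{shape}
Assume (\ref{cond}) and fix $\epsilon>0$. For all large $n$ the following hold with probability at least $1-\epsilon$, with constants that depend only on $\epsilon$ and the law of $(L,U)$.
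\begin{enumerate}
\item[(i)] The maximizer $\hat p$ is unique, and $d(z)<n$ at all grid points outside its support. Moreover $k\asymp n$, $s_1=z_1$, $s_k\in\{z_{m-1},z_m\}$, $e_1,e_k\ge1$, and $e_j=1$ for $1<j<k$.
\item[(ii)] For $j\le 3k/4$,
$$\phi_j\asymp n(j/n)^{\gamma_0},\qquad \bar F_j\asymp1,\qquad \rho_1+\cdots+\rho_j\lesssim (j/n)^{2(1-\gamma_0)}\phi_j .$$
\item[(iii)] Statement (ii) holds with $\gamma_1$ in place of $\gamma_0$ when the order of the support points is reversed. The reversal interchanges $F$ with $\bar F$ and $\lambda$ with $\rho$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~A. From now on we work on this event, and all arguments are deterministic. Since $\hat p_j\ge1/\phi_j$, part (ii) gives
\begin{equation}\label{Flow}
F_j\gtrsim j/\phi_j\asymp (j/n)^{1-\gamma_0},\qquad j\le 3k/4 .
\end{equation}

\begin{proposition}\label{ident}
From any start with $l>-\infty$, the cocktail iterates converge to $\hat p$, and after finitely many iterations their support is $\{s_1,\ldots,s_k\}$.
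\end{proposition}
\begin{proof}
By Yu's theorem, monotonicity and uniqueness, the iterates and all intermediate vectors converge to $\hat p$. Since $\max d\ge n$ always, part (i) shows that VDM eventually selects only points $s_j$. From then on no iteration enlarges the support.

Suppose a late iterate has mass outside $\{s_1,\ldots,s_k\}$, and let $z$ be the rightmost such point. Either $z<s_k$, or $z=z_m$ and $s_k=z_{m-1}$. In both cases the last exchange of the sweep that involves $z$ pairs it with some $s_j$. Now $d(s_j)-d(z)$ and all the $\eta_i$ tend to positive limits, so the untruncated transfer from $z$ to $s_j$ is bounded away from zero. As $p(z)\to0$, the exchange empties $z$, and EM leaves it empty. Each late iteration thus removes a superfluous point until none remains.
\end{proof}

It is therefore natural to measure speed on the face of the simplex that contains $\hat p$. For an iteration $\mathcal A$, define the {\it halving time}
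$$\tau(\mathcal A)=\min\Big\{t:\ \limsup_{p\to\hat p}\ \frac{\Delta(\mathcal A^t p)}{\Delta(p)}\le\frac12\Big\},$$
where $p\ne\hat p$ is supported on $\{s_1,\ldots,s_k\}$. Ties in VDM may be broken in any way. By Proposition~\ref{ident}, every run of the cocktail algorithm satisfies
\begin{equation}\label{rate}
\limsup_{t\to\infty}\Delta(p^{(t)})^{1/t}\le 2^{-1/\tau}.
\end{equation}

\subsection{Linearization}
On the face we use the coordinates $x_j=p_1+\cdots+p_j-F_j$, with $x_0=x_k=0$, and write $\nabla x_j=x_j-x_{j-1}$. Then $\Delta(p)=H(x)/2+O(|x|^3)$, where the observed information is
\begin{gather*}
H(x)=\sum_{j=1}^k w_j(\nabla x_j)^2+\sum_{j=1}^{k-1}b_jx_j^2,\\
w_j=\phi_j/\hat p_j,\qquad b_j=\lambda_j/F_j^2+\rho_j/\bar F_j^2 .
\end{gather*}
We use the same letter for a quadratic form, its bilinear form and its matrix.

A {\it correction} is a pair $(V,Q)$, where $V$ is a subspace and $Q$ is a quadratic form on $V$ with $Q\ge H$. It maps $x$ to $x-h$, where $h\in V$ solves $Q(h,v)=H(x,v)$ for all $v\in V$. Consequently
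\begin{equation}\label{gain}
H(x)-H(x-h)=2Q(h)-H(h)\ge Q(h).
\end{equation}
Each of our steps is smooth near $\hat p$, fixes $\hat p$, and has a correction as its derivative. The form $Q$ is the complete-data information, as in Dempster et al.\ (1977). To verify this, let $\dot d_j$ be the part of $d(s_j)-n$ that is linear in $x$, and note that
\begin{equation}\label{ddot}
\sum_j\dot d_j\nabla v_j=-H(x,v),\qquad \sum_j\hat p_j\dot d_j=0.
\end{equation}

{\it Squeezed block steps.} Let $B$ be a set of consecutive support points. Apply the first squeezing strategy of Yu (2010, Section~2.2) to $B$, with the other masses held fixed. The result is
\begin{equation}\label{block}
p_j\mapsto p(B)\,\frac{p_jd_j^B}{\sum_{r\in B}p_rd_r^B}\quad (j\in B),\qquad d_j^B=\sum_{i:\ j\in I_i,\ B\not\subset I_i}1/\eta_i .
\end{equation}
This is a conditional EM step for the observations that do not contain $B$. The other $\eta_i$ do not change, so $l$ does not decrease. Since $d(s_j)-d^B_j$ is constant on $B$, all the $d_j^B$ take a common value $n_B$ at $\hat p$. Linearizing gives $\nabla h_j=-\hat p_j(\dot d_j-\mathrm{const})/n_B$ on $B$. By (\ref{ddot}), this is the correction
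$$V_B=\{v:\ \nabla v_j=0 \text{ for } j\notin B\},\qquad Q_B(v)=n_B\sum_{j\in B}(\nabla v_j)^2/\hat p_j .$$
To see that $Q_B\ge H$ on $V_B$, sum the Cauchy--Schwarz inequality
$$\frac1{\hat\eta_i^{2}}\Big(\sum_{j\in I_i\cap B}\nabla v_j\Big)^2\le\frac1{\hat\eta_i}\sum_{j\in I_i\cap B}\frac{(\nabla v_j)^2}{\hat p_j}$$
over the observations that do not contain $B$.

{\it EM.} The same calculation shows that EM gives the correction on the whole space with form $M(v)=n\sum_j(\nabla v_j)^2/\hat p_j$.

{\it Exchanges.} Every support point has a singleton observation. For the pair $(j,j+1)$ we therefore have $A=p_j$ and $A'=p_{j+1}$, and (\ref{exch}) is the block step with $B=\{j,j+1\}$. Its subspace is spanned by the $j$th unit vector $\mathbf 1_j$, and $Q_B(\mathbf 1_j)$ equals
\begin{equation}\label{D}
D_j=\psi_j(1/\hat p_j+1/\hat p_{j+1})\asymp\phi_j^2,
\end{equation}
by (\ref{balance}) and Proposition~\ref{shape}. Write $D(v)=\sum_jD_jv_j^2$. We have $w_j+w_{j+1}\le H_{jj}\le D_j$ and $H\le2\,\mathrm{diag}(H)\le 2D$.

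{\it VDM.} Let $n_j$ be the number of observations that contain $j$. The singletons show that $n-n_j\ge k-1\gtrsim n$. For the direction toward $s_j$, Yu's squeezing parameters are $p_j/(1-p_j)$ and $0$, and his step length is
\begin{equation}\label{vdm}
\frac{p_j(d(s_j)-n)}{p_j(d(s_j)-n)+n-n_j}.
\end{equation}
Define $v^{(j)}$ by $\nabla v_r^{(j)}=1\{r=j\}-\hat p_r$. Then $H(x,v^{(j)})=-\dot d_j$, so the derivative of the step is the correction on the span of $v^{(j)}$ with $Q(v^{(j)})=(n-n_j)/\hat p_j$. Here $Q\ge H$ because
$$H(v^{(j)})=n-n_j+\sum_{i:\,j\in I_i}(1/\hat\eta_i-1)^2\le (n-n_j)+(1/\hat p_j-1)(n-n_j).$$

The index chosen by VDM depends on $p$. However, $\mathcal A^t$ always agrees near $\hat p$ with one of finitely many smooth maps, one for each sequence of indices. A bound on $H$ that holds for the linearizations of all these maps is thus a bound on the limit superior that defines $\tau$.

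\subsection{Bounds on the Halving Time}
For a linear functional $\Phi$ and a correction $(V,Q)$, let $\|\Phi\|_Q^2=\sup_{v\in V}\Phi(v)^2/Q(v)$. Define $\|\Phi\|_H$ in the same way on the whole space. Part (a) of the next lemma is a standard subspace correction estimate (Xu 1992). Part (b) allows the corrections to be chosen adaptively, as VDM requires.

\begin{lemma}\label{bounds}
(a) Suppose an iteration contains consecutive corrections $(V_r,Q_r)$, $1\le r\le R$. Suppose that every $x$ can be written as $\sum_r v_r$, with $v_r\in V_r$, so that
$$\sum_r\big(Q_r(v_r)+N_r^2\big)\le K H(x),\qquad N_r=\Big\|H\Big(\cdot\,,\sum_{r'>r}v_{r'}\Big)\Big\|_{Q_r}.$$
Then $\tau\le\lceil 2K\rceil$.

(b) Let $\Phi\neq0$. Suppose the sum of $\|\Phi\|_Q^2$ over the corrections in one iteration is at most $\Lambda$, whichever index VDM selects. Then $\tau\ge\|\Phi\|_H^2/(12\Lambda)$.
\end{lemma}
\begin{proof}
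(a) Let $x$ be the input to these corrections, let $h_1,\ldots,h_R$ be their steps, and put $G=\sum_rQ_r(h_r)$. Since $Q_r(h_r,v_r)=H(x-\sum_{r'<r}h_{r'},v_r)$,
$$H(x)=\sum_r\Big[Q_r(h_r,v_r)+H\Big(h_r,\sum_{r'>r}v_{r'}\Big)\Big]\le\big(2GKH(x)\big)^{1/2}.$$
Hence $G\ge H(x)/(2K)$. By (\ref{gain}), each iteration multiplies $H$ by at most $1-1/(2K)$.

(b) Start at $x$ with $H(x)=1$ and $\Phi(x)=\|\Phi\|_H$. By (\ref{gain}), the sum of $Q(h)$ over all steps is at most $1$. By Cauchy--Schwarz, $t$ iterations change $\Phi$ by at most $(t\Lambda)^{1/2}$. The resulting vector $x'$ therefore has $H(x')^{1/2}\ge 1-(t\Lambda)^{1/2}/\|\Phi\|_H$. This exceeds $2^{-1/2}$ when $t\le\|\Phi\|_H^2/(12\Lambda)$.
\end{proof}

\section{The Speed of the Cocktail Algorithm}
\subsection{An Inequality for the Observed Information}
For $1\le j<k$ put $y_j=x_j/F_j$, and for $2\le j<k$ put
\begin{equation}\label{c}
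c_j=\frac{F_{j-1}F_j}{\hat p_j}(y_j-y_{j-1})^2=\frac{x_{j-1}^2}{F_{j-1}}+\frac{(\nabla x_j)^2}{\hat p_j}-\frac{x_j^2}{F_j}.
\end{equation}
The weights $\phi_j$ are small near the ends. The likelihood equations compensate for this, because any increase in $\phi_j$ must be accompanied by censored observations.

\begin{lemma}\label{hardy}
For $1\le J<k$, we have $\phi_Jx_J^2/F_J+\sum_{j=2}^J\phi_jc_j\le H(x)$.
\end{lemma}
\begin{proof}
By (\ref{balance}), $\phi_j-\phi_{j-1}\le\lambda_{j-1}/F_{j-1}$. Hence
\begin{align*}
\phi_jc_j+\frac{\phi_jx_j^2}{F_j}-\frac{\phi_{j-1}x_{j-1}^2}{F_{j-1}}&=w_j(\nabla x_j)^2+(\phi_j-\phi_{j-1})\frac{x_{j-1}^2}{F_{j-1}}\\
&\le w_j(\nabla x_j)^2+b_{j-1}x_{j-1}^2 .
\end{align*}
Sum over $2\le j\le J$ and use $\phi_1x_1^2/F_1=w_1(\nabla x_1)^2$.
\end{proof}

For $J\le k/2$, let $\Pi_Jx$ be obtained from $x$ by replacing $x_j$ with $F_jy_J$ for $j<J$. This spreads the total error on the first $J$ points in proportion to $\hat p$. Let $\Pi_J'$ be the mirror operation on the last $J$ points. For $u=\Pi_J'\Pi_Jx$, Lemma~\ref{hardy} and its mirror image give
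\begin{equation}\label{Mu}
\begin{aligned}
M(u)&=\frac{nx_J^2}{F_J}+\sum_{J<j\le k-J}\frac{n}{\phi_j}w_j(\nabla x_j)^2+\frac{nx_{k-J}^2}{\bar F_{k-J}}\\
&\le\frac{3nH(x)}{\min_{J\le j\le k+1-J}\phi_j}\lesssim (n/J)^{\gamma}H(x).
\end{aligned}
\end{equation}

\subsection{Sharp Rates}
\begin{theorem}\label{main}
Assume (\ref{cond}) and fix $\epsilon>0$. For all large $n$, with probability at least $1-\epsilon$,
$$\tau(\mathrm{cocktail})\asymp n^{2a/(3a+2)},$$
whereas
$$\tau(\mathrm{EM})\asymp n^{a/(a+1)},\qquad \tau(\mathrm{NNE})\asymp n^2,\qquad n\lesssim\tau(\mathrm{NNE+})\lesssim n^2 .$$
The constants depend only on $\epsilon$ and the law of $(L,U)$.
\end{theorem}
\begin{proof}
{\it Upper bounds.} Given any splitting $x=v+u$, apply Lemma~\ref{bounds}(a) to the $k-1$ exchanges and the EM step, with components $v_j\mathbf 1_j$ and $u$. For the EM step $N=0$. For the $j$th exchange, $N_j^2=((Hu)_j-w_{j+1}v_{j+1})^2/D_j$. The inequalities after (\ref{D}) give
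$$\sum_jN_j^2\le2D(v)+4H(u)\le 2D(v)+4M(u).$$
It therefore suffices to bound $D(v)+M(u)$ by a multiple of $H(x)$.

Take $u=\Pi'_J\Pi_Jx$. For $j<J$ we have $v_j=F_j(y_j-y_J)$. By Cauchy--Schwarz, (\ref{c}) and Lemma~\ref{hardy},
$$v_j^2\le H(x)\sum_{j<r\le J}\frac{F_j^2\,\hat p_r}{\phi_rF_{r-1}F_r}\le H(x)\sum_{j<r\le J}\frac1{\phi_r^2}\lesssim \frac{J}{\phi_j^2}H(x).$$
The same bound holds at the right end, and $v$ vanishes in between. Thus $D(v)\lesssim J^2H(x)$ by (\ref{D}). Together with (\ref{Mu}), this yields
$$\tau(\mathrm{cocktail})\lesssim J^2+(n/J)^\gamma .$$
Both terms are of order $n^{2a/(3a+2)}$ when $J\asymp n^{\gamma/(2+\gamma)}=n^{a/(3a+2)}$.

For EM alone, (\ref{Mu}) with $J=1$ gives $M(x)\lesssim n^\gamma H(x)$. For NNE and NNE+, take $u=0$. Lemma~\ref{hardy} gives $D(x)\lesssim\sum_j\phi_j^2x_j^2\le knH(x)$.

{\it Lower bounds.} Lemma~\ref{bounds}(b) does not depend on the order of the steps, so we may assume $a=a_0$. For $1\le J\le k/10$, let $\Phi(x)=\sum_jg_j\nabla x_j$, where
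$$g_j=\big(1-|j-2J|/J\big)_+-\kappa\big(1-|j-4J|/J\big)_+$$
and $\kappa$ is chosen so that $\sum_j\hat p_jg_j=0$. For $J<j\le5J$ we have $\hat p_j=1/\phi_j\asymp1/\phi_J$, so $\kappa\asymp1$. The contributions to $\Lambda$ are
\begin{align*}
\text{EM:}\quad&\|\Phi\|_M^2\le\frac1n\sum_j\hat p_jg_j^2\lesssim\frac{J}{n\phi_J},\\
\text{NNE:}\quad&\sum_j\frac{(g_j-g_{j+1})^2}{D_j}\lesssim\frac1{J\phi_J^2},\\
\text{VDM:}\quad&\max_j\frac{\hat p_jg_j^2}{n-n_j}\lesssim\frac1{n\phi_J}.
\end{align*}
To bound $\|\Phi\|_H$ from below, take $x_j=(2J-|j-3J|)_+$, for which $\Phi(x)=(1+\kappa)J$. Summing (\ref{balance}) over $J\le j\le5J$ and using Proposition~\ref{shape}(ii) gives $\sum_{j=J}^{5J}\lambda_j/F_j\lesssim\phi_J$. Hence, by (\ref{Flow}),
$$\sum_{j=J}^{5J}b_j\lesssim\phi_J/F_J\lesssim\phi_J^2/J .$$
It follows that $H(x)\lesssim J\phi_J^2$, and so $\|\Phi\|^2_H\gtrsim J/\phi_J^2$. The ratios of $\|\Phi\|_H^2$ to the three contributions are thus at least of order
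$$(n/J)^\gamma,\qquad J^2,\qquad J(n/J)^\gamma,$$
respectively. By Lemma~\ref{bounds}(b), the halving time of an algorithm is at least of the order of the smallest ratio among the steps it uses. Take $J\asymp n^{a/(3a+2)}$ for the cocktail, $J=1$ for EM, and $J=\lfloor k/10\rfloor$ for NNE and NNE+.
\end{proof}

The exponent is not peculiar to exchanges. On the face, an ICM step with fixed step length $\omega\in(0,1/2]$ has derivative $x\mapsto x-\omega\,\mathrm{diag}(H)^{-1}Hx$. This is a correction on the whole space with $Q=\mathrm{diag}(H)/\omega$, and $H_{jj}\asymp\phi_j^2$. The same splitting, now with $N^2\le H(u)$, and the same functional $\Phi$ show that alternating this step with EM also has halving time $\asymp n^{2a/(3a+2)}$. This is a damped version of the hybrid of Wellner and Zhan (1997); we have not analyzed their line search.

\subsection{Comparison with Published Simulations}
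In Yu (2010, Section~4.3), $T$ is standard exponential, and $L,U$ are the order statistics of ranks $q_1,q_2$ in a uniform sample of size 20. On the original time scale, $\theta(z)=P(q_1\le\mathrm{Bin}(20,z)<q_2)$. The change of scale $z\mapsto1-e^{-z}$ is bi-Lipschitz on $[0,1]$. Hence (\ref{cond}) holds whenever $q_2\ge q_1+2$, with
$$\alpha=0,\qquad\beta=1-e^{-1},\qquad a_0=q_1,\qquad a_1=21-q_2 .$$
Table~\ref{tab} compares the resulting exponents with the reported mean iteration counts.

\begin{table}[ht]
\caption{Cocktail iteration counts from Yu (2010), their slope on a log-log scale, and the exponent in Theorem~\ref{main}.}\label{tab}
\begin{center}
\begin{tabular}{ccrrrcc}
\hline
$(q_1,q_2)$ & $a$ & $n=1000$ & $2000$ & $4000$ & Slope & $2a/(3a+2)$\\
\hline
$(3,18)$ & 3 & 46.2 & 67.3 & 93.3 & 0.51 & $6/11\approx0.55$\\
$(8,12)$ & 9 & 65.3 & 103 & 145 & 0.58 & $18/29\approx0.62$\\
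\hline
\end{tabular}
\end{center}
\end{table}

These runs start from the uniform vector and stop at a fixed tolerance, so only rough agreement can be expected. Still, the theorem reproduces both the size of the slopes and their order. The slopes for NNE+, about $1.5$ and $1.65$, lie within our bounds. The slopes for EM are $1.00$ and $0.91$. They exceed $a/(a+1)$, which is consistent with the fact that EM must also remove mass from points outside the support; see the remark at the end of the appendix.

\section{Squeezing the Tails}
The slow errors in the proof of Theorem~\ref{main} are confined to a block of $J$ points at one end. Most of the censored observations that meet such a block contain all of it. They make EM slow there, and they are exactly what squeezing removes: the block step (\ref{block}) replaces the factor $n$ in $M$ by $n_B\asymp\phi_J$. The critical $J$ depends on the unknown $a$, so we use all dyadic sizes. Blocks of neighboring support points have been used before, by Pilla and Lindsay (2001) and in the hierarchical Newton method of Wang and Taylor (2013).

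\paragraph{\it Tail-Squeezed Cocktail Algorithm}
\begin{description}
\item[1] Perform the VDM step and the sweep of exchanges.
\item[2] List the points that now have positive mass. For $J=2,4,8,\ldots$, up to half their number, apply (\ref{block}) to the first $J$ of them. Then do the same with the last $J$. Skip a step if its denominator is zero.
\item[3] Perform an EM step.
\end{description}

\begin{theorem}\label{tail}
For any doubly censored data, the tail-squeezed cocktail algorithm is monotone and globally convergent, and costs $O(n)$ per iteration once the times are sorted. Under (\ref{cond}), for each $\epsilon>0$ there is a constant $C$ such that, for all large $n$ and with probability at least $1-\epsilon$, its halving time is at most $C$, and
$$\limsup_{t\to\infty}\Delta(p^{(t)})^{1/t}\le2^{-1/C}$$
from every start with $l>-\infty$.
\end{theorem}
\begin{proof}
Block steps do not decrease $l$, so Yu's convergence theorem applies. They never revive an empty point, so Proposition~\ref{ident} and (\ref{rate}) hold with the same proofs.

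Steps 1 and 3 cost $O(n)$ (Yu 2010, Appendix~A). For Step~2, compute the counts $e_j,\lambda_j,\rho_j$ once for the listed points, in time $O(n)$. For $B=\{1,\ldots,J\}$,
$$d_j^B=\frac{e_j}{p_j}+\sum_{j\le r<J}\frac{\lambda_r}{p_1+\cdots+p_r}+\sum_{r<j}\frac{\rho_r}{1-p_1-\cdots-p_r},$$
where terms with zero count are omitted. With cumulative sums the block step costs $O(J)$, and the dyadic sizes sum to $O(n)$.

It remains to bound $\tau$. We apply Lemma~\ref{bounds}(a) to Steps 2 and 3. Let $J_*\in(k/4,k/2]$ be the largest block size. Assign the component $v_J=\Pi_{J/2}x-\Pi_Jx$ to the left block of size $J$, its mirror image to the right block of size $J$, and $u=\Pi'_{J_*}\Pi_{J_*}x$ to EM. These components lie in the required subspaces, and they sum to $x$ because $\Pi_1x=x$. By (\ref{Mu}), $M(u)\lesssim H(x)$.

Consider $B=\{1,\ldots,J\}$. Evaluating $d_J^B$ at $\hat p$ gives
$$n_B=\phi_J+\sum_{r<J}\rho_r/\bar F_r\lesssim\phi_J .$$
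On $B$, the ratio $\nabla(\Pi_Jx)_j/\hat p_j=y_J$ is the $\hat p$-weighted mean of the ratios $\nabla(\Pi_{J/2}x)_j/\hat p_j$. Hence
$$Q_B(v_J)=n_B\Big[\frac{x_{J/2}^2}{F_{J/2}}+\sum_{J/2<j\le J}\frac{(\nabla x_j)^2}{\hat p_j}-\frac{x_J^2}{F_J}\Big]\lesssim\sum_{J/2<j\le J}\phi_jc_j .$$
By Lemma~\ref{hardy}, the sum over dyadic $J$ is $\lesssim H(x)$.

The components that follow $v_J$ sum to $\Pi_Jx$. For $j<J$, (\ref{balance}) gives
$$(H\Pi_Jx)_j=y_J(\phi_j-\phi_{j+1}+b_jF_j)=y_J\rho_j/\bar F_j^2 .$$
For $h\in V_B$ we have $h_j=0$ when $j\ge J$, and $\sum_j\rho_jh_j^2/\bar F_j^2\le H(h)\le Q_B(h)$. Cauchy--Schwarz, Lemma~\ref{hardy}, Proposition~\ref{shape}(ii) and (\ref{Flow}) now give
$$N_J^2\le y_J^2\sum_{j<J}\frac{\rho_j}{\bar F_j^2}\lesssim\frac{H(x)}{\phi_JF_J}\,(J/n)^{2(1-\gamma_0)}\phi_J\lesssim(J/n)^{1-\gamma_0}H(x).$$
The sum over dyadic $J\le k/2$ is again $\lesssim H(x)$.

The estimates for a right block involve only coordinates $j\ge k-J_*$, which $\Pi_{J_*}$ does not change. They are therefore the mirror images of those above. Thus Lemma~\ref{bounds}(a) applies with $K\lesssim1$.
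\end{proof}

\section{Discussion}
The speed of the cocktail algorithm on doubly censored data is decided by a vanishing fraction of the support points. Its exponent $2a/(3a+2)$ is always smaller than the exponent of EM, and it stays below $2/3$ however fast the probability of exact observation decays. Squeezing on tail blocks lowers the local cost of halving the gap from order $n^{1+2a/(3a+2)}$ to order $n$. Newton's method on a known support also has linear cost per step, since $H$ is tridiagonal. Theorem~\ref{tail} shows that a rate free of $n$ can be had from EM steps alone, with no line search or tuning.

Our results are local. We do not bound the time needed to identify the support or to approach $\hat p$. The lower bounds concern the worst starting point near $\hat p$, and a particular run may be faster. We have not timed the new algorithm. The exact order for NNE+ remains open, as does the analogous question for case~2 interval censoring, where there are no exact observations and the support is sparse.

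\appendix
\section*{Appendix A: Proof of Proposition~\ref{shape}}
\setcounter{section}{1}\setcounter{equation}{0}
Almost surely there are no ties. Let $\hat p$ be any maximizer, with distribution function $\hat F$; in this appendix $d$ is evaluated at $\hat p$. Let $\mathcal L$ and $\mathcal R$ index the left- and right-censored units, and put
$$\sigma(z)=n-\sum_{i\in\mathcal L,\ L_i\ge z}1/\hat\eta_i-\sum_{i\in\mathcal R,\ U_i<z}1/\hat\eta_i .$$
An exact time $z$ is a support point, and $\sigma(z)=1/\hat p(z)$ there. At any other grid point, $\sigma(z)=n-d(z)$.

\paragraph{\it Step 1: The interior.}
We show that, almost surely,
\begin{equation}\label{interior}
\hat F(z)\to z\quad\text{and}\quad\sigma(z)/n\to\theta(z)\quad\text{locally uniformly on }(\alpha,\beta).
\end{equation}
Consistency of $\hat F$ is classical under related conditions (Chang and Yang 1987; Gu and Zhang 1993). Because we also need $\sigma$, and $\theta$ vanishes outside the window, we give a direct argument in the style of Pfanzagl (1988).

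Let $\eta_i^\circ$ be $L_i$, $1/(n\theta(T_i))$ or $1-U_i$ according as unit $i$ is left-censored, exact or right-censored. Put $\xi_i=\hat\eta_i/\eta_i^\circ$. The Glivenko--Cantelli theorem, with integrable weights, gives
\begin{align*}
\frac1n\sum_i\xi_i&\le\max_z\frac1n\sum_{i:\,z\in I_i}\frac1{\eta_i^\circ}\\
&\le\sup_z\big[P(L\ge z)+\theta(z)+P(U<z)\big]+o(1)=1+o(1).
\end{align*}
Let $\pi$ be the measure with mass $\eta_i^\circ$ at each exact $T_i$, plus mass $\alpha$ at $z_1$ and mass $1-\beta$ at $z_m$. The mass that the exact times contribute to $(\alpha,z]$ converges to $z-\alpha$ uniformly on $[\alpha,\beta]$. So $\pi$ has total mass $1+o(1)$, and the numbers $m_i=\min\{1,\pi(I_i)/\eta_i^\circ\}$ have average tending to $1$. Since $d\le n$,
$$\frac1n\sum_i\frac{m_i}{\xi_i}\le\frac1n\sum_z\pi(z)d(z)\le1+o(1).$$
Together these bounds give $n^{-1}\sum_i(\sqrt{\xi_i}-\sqrt{m_i/\xi_i})^2\to0$. Thus $\xi_i=1+o(1)$ uniformly outside a set of $o(n)$ units.

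The exact units now give $\hat F(z')-\hat F(z)\ge z'-z-o(1)$ for $\alpha<z<z'<\beta$. Each interval $(\alpha,z)$ contains a positive fraction of the left-censoring times, so $\hat F(z)\ge\alpha-o(1)$. Similarly $1-\hat F(z)\ge1-\beta-o(1)$. These three inequalities prove the first claim in (\ref{interior}).

On a compact subinterval of $(\alpha,\beta)$, the jumps of $\sigma$ are therefore bounded. Since $L$ and $U$ have continuous laws, $\sigma/n$ is asymptotically equicontinuous there. Every subinterval contains, for large $n$, exact times at which $\sigma/n=\theta+o(1)$, and $\theta$ is continuous. This proves the second claim.

\paragraph{\it Step 2: The support near $\alpha$.}
Take $\alpha<z\le(\alpha+\beta)/2$ and write $u=z-\alpha$. Among the units with recorded time at most $z$, let $N(z)$ count the exact ones, $Y(z)$ those that are exact or left-censored, and $Z(z)$ the right-censored ones. Denote the means by $\mu_N,\mu_Y,\mu_Z$. The event counted by $Y$ is $\{L\le z,\ T\le z,\ T\le U\}$. By (\ref{cond}),
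\begin{equation}\label{means}
\begin{gathered}
\mu_N=n\int_\alpha^z\theta\asymp nu^{a_0+1},\qquad \mu_Z\lesssim nu^{a_0+2},\\
\mu_N\le\mu_Y=nz\theta(z)(1+O(u^2)).
\end{gathered}
\end{equation}
Each count is $n$ times a uniform empirical distribution function $G_n$, composed with a continuous change of time. With probability at least $1-\epsilon/4$, each $W\in\{N,Y,Z\}$ therefore satisfies, for all $z$,
\begin{equation}\label{emp}
W\lesssim\mu_W,\qquad \mu_W\lesssim\max\{W,1\},\qquad |W-\mu_W|\lesssim(1+\mu_W)^{3/4}.
\end{equation}
The first two bounds follow from the tightness of $\sup_v G_n(v)/v$, and of $\sup v/G_n(v)$ over $\{v:G_n(v)>0\}$ (Shorack and Wellner 1986, Chapter~10). For the third, when $v\le1/2$, apply Doob's inequality to the martingale $n(G_n(v)-v)/(1-v)$ on each range $nv\le2^r$, and sum the resulting bounds, which are of order $2^{-r/2}$. When $v\ge1/2$, use the tightness of the Kolmogorov--Smirnov statistic.

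By (\ref{means}) and (\ref{emp}), $Z\lesssim u\max\{Y,1\}$. As $Z$ is an integer, $Z\lesssim uY$ for $z\le z_*$, where $z_*>\alpha$ does not depend on $n$. In particular $z_1$ is an exact or left-censoring time. Its observation contains no other grid point, so $s_1=z_1$ and $e_1\ge1$.

Summing $n\hat p(z')=\hat p(z')d(z')$ over $z'<z$ and rearranging gives the identity
$$\hat F(z-)\sigma(z)=Y(z-)-\sum_{i\in\mathcal R,\ U_i<z}\frac{\hat F(U_i)}{1-\hat F(U_i)} .$$
By (\ref{interior}) the denominators are bounded below. Hence
\begin{equation}\label{risk}
\hat F(z-)\sigma(z)=Y(z-)(1-O(u)),\qquad z_1<z\le z_*,
\end{equation}
and by decreasing $z_*$ we may make the $O(u)$ term at most $1/2$. Thus $\sigma>0$ on $(z_1,z_*]$.

Reflection gives the corresponding statements near $\beta$. Together with (\ref{interior}), they show that $\sigma>0$ on $(z_1,z_{m-1}]$, and that $z_{m-1}$ is an exact or right-censoring time. If it is a right-censoring time, then $s_k=z_m$. If it is exact, then $\sigma(z_m)=\sigma(z_{m-1})>0$ and $s_k=z_{m-1}$. In both cases $e_k\ge1$. The points $s_2,\ldots,s_{k-1}$ are exact times, so they have $e_j=1$, and $k\asymp n$. All other grid points have $d<n$. Finally, the $\hat\eta_i$ are the same for all maximizers, by strict concavity of the logarithm. They determine $d$, hence the support, and hence $\hat p$ through the singleton observations. This proves (i).

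\paragraph{\it Step 3: The masses near $\alpha$.}
Let $X_1<X_2<\cdots$ be the exact times, and put $u_r=X_r-\alpha$. For $X_r\le z_*$, (\ref{means}) and (\ref{emp}) give $u_r\asymp(r/n)^{1/(a_0+1)}$, and $\mu_Y(X_r)\asymp Y(X_r)\ge r$. If also $X_r>z_1$, then (\ref{risk}) and (\ref{emp}) give
\begin{align*}
\log\frac{\hat F(X_r)}{\hat F(X_r-)}&=\log\Big(1+\frac{1+O(u_r)}{Y(X_r)-1}\Big)\\
&=\frac1{\mu_Y(X_r)}+O\big(u_r/r+r^{-5/4}\big).
\end{align*}
The error terms have a bounded sum. All jumps of $\hat F$ in $(z_1,z_*]$ are at exact times. Therefore, uniformly for $X_1\le z\le z_*$,
\begin{align*}
\log\frac{\hat F(z_*)}{\hat F(z)}&=\int_{(z,z_*]}\frac{dN}{\mu_Y}+O(1)=\int_z^{z_*}\frac{d\mu_N}{\mu_Y}+O(1)\\
&=\log\frac{z_*}{z}+O(1).
\end{align*}
The second equality follows by integration by parts, since $\mu_Y\gtrsim1$ and $|N-\mu_N|\lesssim\mu_Y^{3/4}$ on this range. The third follows from (\ref{means}) and $u\le z$.

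As $\hat F(z_*)\to z_*$, we conclude that $\hat F(z)\asymp z$ on $[X_1,z_*]$. For $z_1<X_r\le z_*$ we also have $\hat F(X_r-)\asymp\hat F(X_r)$. Then (\ref{risk}) gives
$$\sigma(X_r)\asymp\mu_Y(X_r)/X_r\asymp n\theta(X_r)\asymp n(r/n)^{\gamma_0}.$$
For $1<j<k$, the point $s_j$ is $X_j$ or $X_{j-1}$, and $\phi_j=\sigma(s_j)$. This proves the estimate of $\phi_j$ when $j\ge2$ and $s_j\le z_*$. When $s_{j+1}\le z_*$, we also have
$$\rho_1+\cdots+\rho_j\le Z(s_{j+1})\lesssim n(j/n)^{(a_0+2)/(a_0+1)}=n(j/n)^{2-\gamma_0}.$$
Equation (\ref{balance}) then gives $\phi_1=\phi_2+\rho_1/\bar F_1\asymp\phi_2$.

The remaining indices $j\le3k/4$ have $j\asymp n$, and $s_j$ lies in a fixed compact subinterval of $(\alpha,\beta)$. For these, (\ref{interior}) gives $\phi_j\asymp n$, and the bound on $\rho_1+\cdots+\rho_j\le n$ is trivial. It also gives $\bar F_j\asymp1$ for all $j\le3k/4$. This proves (ii), and (iii) follows by reflection. \hfill$\square$

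\medskip
{\bf Remark.} Suppose $\beta<1$, as in Section~3.3. Within distance $u$ of $\beta$, the expected number of right-censoring times is $\gtrsim nu^{a_1}$, while that of the other recorded times is $\lesssim nu^{a_1+1}$. So with probability tending to one, $z_{m-1}$ is a right-censoring time, and then $n-d(z_{m-1})=1/\hat p_k$. The reflection of Step~3 gives $\hat p_k\asymp1$. EM from a strictly positive start converges to $\hat p$, so it multiplies the mass at $z_{m-1}$ by factors tending to $1-1/(n\hat p_k)$. Concavity gives $\Delta(p)\ge p(z_{m-1})/\hat p_k$. The limiting rate of EM on the full grid is therefore no better than $1-O(1/n)$.

\section*{References}
\begin{description}
\item Chang, M. N., and Yang, G. L. (1987). Strong consistency of a nonparametric estimator of the survival function with doubly censored data. {\it Ann. Statist.} 15, 1536--1547.
\item Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it J. Roy. Statist. Soc. B} 39, 1--38.
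\item Gu, M. G., and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. {\it Ann. Statist.} 21, 611--624.
\item Jongbloed, G. (1998). The iterative convex minorant algorithm for nonparametric estimation. {\it J. Comput. Graph. Statist.} 7, 310--321.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. {\it Ann. Statist.} 11, 86--94.
\item Mykland, P. A., and Ren, J.-J. (1996). Algorithms for computing self-consistent and maximum likelihood estimators with doubly censored data. {\it Ann. Statist.} 24, 1740--1764.
\item Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. {\it J. Statist. Plann. Inference} 19, 137--158.
\item Pilla, R. S., and Lindsay, B. G. (2001). Alternative EM methods for nonparametric finite mixture models. {\it Biometrika} 88, 535--550.
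\item Shorack, G. R., and Wellner, J. A. (1986). {\it Empirical Processes with Applications to Statistics.} Wiley.
\item Turnbull, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. {\it J. Amer. Statist. Assoc.} 69, 169--173.
\item Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. {\it J. Roy. Statist. Soc. B} 38, 290--295.
\item Wang, Y., and Taylor, S. M. (2013). Efficient computation of nonparametric survival functions via a hierarchical mixture formulation. {\it Statist. Comput.} 23, 713--725.
\item Wellner, J. A., and Zhan, Y. (1997). A hybrid algorithm for computation of the nonparametric maximum likelihood estimator from censored data. {\it J. Amer. Statist. Assoc.} 92, 945--959.
\item Xu, J. (1992). Iterative methods by space decomposition and subspace correction. {\it SIAM Rev.} 34, 581--613.
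\item Xu, J., and Zikatanov, L. (2002). The method of alternating projections and the method of subspace corrections in Hilbert space. {\it J. Amer. Math. Soc.} 15, 573--597.
\item Yu, Y. (2010). Improved EM for mixture proportions with applications to nonparametric ML estimation for censored data. arXiv:1002.3640.
\item Zhang, Y., and Jamshidian, M. (2004). On algorithms for the nonparametric maximum likelihood estimator of the failure function with censored data. {\it J. Comput. Graph. Statist.} 13, 123--140.
\item Zhao, R. (2023). An away-step Frank--Wolfe method for minimizing logarithmically-homogeneous barriers. arXiv:2305.17808.
\end{description}

\end{document}
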